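\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\bs}{\boldsymbol}
\newcommand{\e}{\bs{\epsilon}}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\tP}{\tilde{\mathcal P}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{eg}[theorem]{Example}

\begin{document}

\title[Preconditioning Biot's model without the total pressure]
{The cost of block preconditioning Biot's consolidation model without the total pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee, Mardal and Winther introduced the total pressure in Biot's model after observing that a natural preconditioner fails for the solid pressure formulation. We ask how much is lost if the solid pressure is kept. We consider Stokes-stable discretizations with nested pressure spaces, storage coefficient $\alpha^2/\lambda$, and a displacement block equivalent to the Laplacian. For constant coefficients, low permeability and sufficiently many unknowns, we determine three quantities up to constant factors. The best condition number of a block diagonal preconditioner with arbitrary pressure blocks is $\sqrt\lambda$. With the best such preconditioner and inexact block solvers, the worst-case number of MinRes steps for a tolerance $\tau$ is $\log\lambda\cdot\log(1/\tau)$. The best deterministic method which builds each pressure from the outputs of its standard inexact solver needs $\log\lambda+\log(1/\tau)$ solves, and restarted MinRes attains this by alternating between two scalings. The condition number result and the first MinRes upper bound extend to variable $\lambda$ and permeability. Exact arithmetic is assumed throughout.
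\end{abstract}

\maketitle

\section{Introduction}
Biot's consolidation model couples the displacement $\bs u$ of a porous elastic solid to the pressure $p_F$ of the fluid in its pores. After an implicit time discretization and a scaling by the shear modulus, Lee, Mardal and Winther \cite{LMW} reduce it to the system
\begin{equation}\label{eq:biot}
\begin{split}
-\div\big(\e(\bs u)+(\lambda\div\bs u-\alpha p_F)\bs I\big)&=\bs f,\\
-\alpha^2\lambda^{-1}p_F-\alpha\div\bs u+\div(\kappa\nabla p_F)&=g .
\end{split}
\end{equation}
Here $\e(\bs u)$ is the symmetric gradient, $\lambda\ge1$ is the scaled Lam\'e coefficient, $\alpha$ is the scaled Biot--Willis constant, and $\kappa$ contains the hydraulic conductivity and the time step. The storage coefficient is taken to be $\alpha^2/\lambda$. The difficult case, typical of soft tissue, is that of large $\lambda$ and small $\kappa$.

Standard multigrid methods deteriorate for the elasticity operator when $\lambda$ is large. One therefore adds an unknown, so that only a vector Laplacian has to be preconditioned. The usual choice in elasticity is the solid pressure $p_S=-\lambda\div\bs u$, whose analogue is also used in magma dynamics \cite{RWWK}. In \cite[Section 3.1]{LMW} this choice is rejected, on the basis of a heuristic argument and an experiment with one block diagonal preconditioner, in which the iteration count grows from about 20 to 451. It is replaced by the total pressure $p_T=p_S+\alpha p_F$, for which the framework of \cite{MW} gives a parameter-robust block diagonal preconditioner. The total pressure also appears in \cite{OR}, and it has since been used for conservative discretizations \cite{BKMR} and multiple-network models \cite{PLTMR}.

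The two formulations differ only by a change of variables. It is therefore natural to ask whether the failure belongs to the solid pressure or to the preconditioner that was tested, and how large the unavoidable loss is. The known theory does not seem to answer this. The block diagonal norms in which a saddle point system is uniformly stable are characterized in \cite{Z,BSZ}, but these results do not describe the iteration when no convenient norm exists. Eigenvalue bounds for particular Schur complement preconditioners of systems with the present block pattern are given in \cite{BB}. Moreover, a large condition number need not mean slow convergence, as isolated outlying eigenvalues show \cite[Example 2.2]{LMW}, \cite{HW}. Finally, complexity lower bounds such as \cite{NY,DEM} choose the worst matrix in a large class, whereas here the matrix is given.

The purpose of this paper is to determine the loss, both in condition number and in iteration count. We use a stable Stokes pair whose pressure space contains the fluid pressure space. The displacement block of a preconditioner must be spectrally equivalent to the Laplacian, while the two pressure blocks may be arbitrary. Iteration counts are worst-case over initial guesses and over spectrally equivalent inexact solvers for the blocks. For constant coefficients, $\lambda\ge2$, low permeability in the sense of \eqref{eq:low}, a tolerance $\tau\le1/2$, and sufficiently many unknowns, the orders of magnitude are as follows.

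\begin{center}\small
\begin{tabular}{l|c|c}
\hline
 & total pressure & solid pressure\\
\hline
best block diagonal condition number & $O(1)$ & $\sqrt\lambda$\\
MinRes steps, best fixed preconditioner & $O(\log(1/\tau))$ & $\log\lambda\cdot\log(1/\tau)$\\
solves, best field-split method & $O(\log(1/\tau))$ & $\log\lambda+\log(1/\tau)$\\
\hline
\end{tabular}
\end{center}

The middle column follows from \cite{LMW}. For each entry of the last column we prove an upper and a lower bound. Field-split methods, defined in Section~\ref{sec:split}, include block triangular preconditioners and splitting schemes built from the standard solvers. Thus the total pressure is necessary for uniform bounds within these classes, but it saves only a logarithm in the iteration count.

The paper is organized as follows. Section 2 introduces a family of formulations joining the two pressures. Section 3 determines the optimal condition number, and Section 4 the optimal iteration count for a fixed preconditioner. Section 5 treats varying preconditioners, and Section 6 contains concluding remarks.

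\section{Preliminaries}
Let $\Omega\subset\R^n$, $n=2,3$, be a bounded Lipschitz polyhedral domain, and let $(\cdot,\cdot)$ and $\|\cdot\|_0$ be the $L^2$ inner product and norm. We assume that $\lambda\ge1$ is a bounded function, $\alpha\in(0,1]$ is a constant, and $\kappa$ is a bounded, symmetric, uniformly positive definite matrix field. The unknowns $\bs u$ and $p_F$ vanish on parts $\Gamma_d$ and $\Gamma_p$ of the boundary, with natural conditions elsewhere. The sets $\Gamma_d$, $\partial\Omega\setminus\Gamma_d$ and $\Gamma_p$ have positive measure. For a symmetric positive definite operator $P$ from a space to its dual, we write $(x,y)_P=\langle Px,y\rangle$ and $\|x\|_P^2=(x,x)_P$.

\subsection{A family of three-field formulations}
Let $V\subset\bs H^1_{\Gamma_d}$, $Q\subset L^2$ and $W\subset H^1_{\Gamma_p}$ be finite element spaces. Put $X=V\times Q\times W$, $d=\dim X$ and $m=\dim W\ge1$. We assume throughout that, for some $\beta>0$,
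\begin{gather}
\sup_{\bs v\in V}\frac{(\div\bs v,q)}{\|\e(\bs v)\|_0}\ge\beta\|q\|_0\qquad\forall q\in Q,\label{eq:infsup}\\
W\subset Q,\qquad \dim V\ge\dim Q+m.\label{eq:nested}
\end{gather}
Apart from very coarse meshes, this covers the Taylor--Hood and MINI discretizations of \cite{LMW}. Define $A$ on $V$, $M$ and $M_\lambda$ on $Q$, and $F$ on $W$ by
\begin{gather*}
\|\bs v\|_A=\|\e(\bs v)\|_0,\qquad \|q\|_M=\|q\|_0,\qquad \|q\|_{M_\lambda}^2=(\lambda^{-1}q,q),\\
\|q\|_F^2=\|\alpha q\|_{M_\lambda}^2+(\kappa\nabla q,\nabla q).
\end{gather*}

For $\theta\in[0,1]$ we introduce the unknown $p=-\lambda\div\bs u+(1-\theta)\alpha p_F$. It is the total pressure for $\theta=0$ and the solid pressure for $\theta=1$, and $p_T=p+\theta\alpha p_F$ in all cases. The discretization of \eqref{eq:biot} for $x=(\bs u,p,p_F)$ has the coefficient operator
\[
\cA=\begin{pmatrix}A&G^*\\G&-D\end{pmatrix}\quad\text{on }V\times(Q\times W),
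\]
where
\begin{align*}
\langle G\bs v,(q,q_F)\rangle&=-(\div\bs v,q+\theta\alpha q_F),\\
\|(q,q_F)\|_D^2&=\|q-(1-\theta)\alpha q_F\|_{M_\lambda}^2+\|q_F\|_F^2 .
\end{align*}
Since $W\subset Q$, all values of $\theta$ give the same discrete $\bs u$ and $p_F$. The inequality $\|\alpha q_F\|_{M_\lambda}\le\|q_F\|_F$ implies
\begin{equation}\label{eq:D}
\tfrac13\diag(M_\lambda,F)\le D\le3\diag(M_\lambda,F).
\end{equation}

We write $a\lesssim b$ if $a\le Cb$, and $a\sim b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on $\beta$ and on the numbers $\gamma,\eta$ fixed below. The stability result \cite[Theorem 4.1]{LMW} then reads
\begin{equation}\label{eq:stab}
\|\cA x\|_{\cN^{-1}}\sim\|x\|_\cN,\qquad
\|x\|_\cN^2:=\|\bs u\|_A^2+\|p+\theta\alpha p_F\|_0^2+\|p_F\|_F^2 .
\end{equation}
For completeness, the upper bound follows from $\|\div\bs v\|_0\le\sqrt n\|\bs v\|_A$ and $\lambda\ge1$. For the lower bound, choose $\bs v$ with $(\div\bs v,p_T)=\|p_T\|_0^2$ and $\beta\|\bs v\|_A\le\|p_T\|_0$. Testing $\cA x$ with $(\bs u-\beta^2\bs v,-p,-p_F)$ gives at least $\frac12\|\bs u\|_A^2+\frac12\beta^2\|p_T\|_0^2+\|p_F\|_F^2$. The argument also applies when $W$ is replaced by $\{0\}$.

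The difficulty for $\theta>0$ comes from the states
\begin{equation}\label{eq:zq}
z_q=(\bs 0,-\theta\alpha q,q),\qquad q\in W,
\end{equation}
in which the two pressures cancel. We have $\|z_q\|_\cN=\|q\|_F$, while the second component alone has norm $\|\theta\alpha q\|_0$. To compare them, let $\Lambda_1\ge\dots\ge\Lambda_m\ge0$ be the eigenvalues of
\begin{equation}\label{eq:eig}
\theta^2\alpha^2(q_j,w)=\Lambda_j(q_j,w)_F\qquad\forall w\in W,
\end{equation}
and put $\Lambda=\max(1,\Lambda_1)$. Note that $\Lambda\le\|\lambda\|_{L^\infty}$.

\begin{eg}\label{eg:const}
Let $\lambda$ and $\kappa$ be scalar constants, and let $\xi_1\le\dots\le\xi_m$ be the Galerkin eigenvalues of $-\Delta$ on $W$. Then
\[
\Lambda_j=\frac{\theta^2\alpha^2}{\alpha^2/\lambda+\kappa\xi_j}.
\]
Hence $\theta=0$ is the only fixed value for which $\Lambda$ is bounded over all parameters. We speak of \emph{low permeability} if
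\begin{equation}\label{eq:low}
\kappa\xi_m\le\alpha^2/\lambda .
\end{equation}
In that case $\theta^2\lambda/2\le\Lambda_j\le\theta^2\lambda$ for every $j$.
\end{eg}

\subsection{Block diagonal preconditioners}
Fix $\gamma\ge1$ and $\eta>1$. A symmetric positive definite operator $\cP=\diag(P_1,P_2,P_3)$ on $X$ is \emph{admissible} if, after multiplication of $\cP$ by a positive number,
\[
A\le P_1\le\gamma A .
\]
By Korn's inequality, $P_1$ is then equivalent to the vector Laplacian. The blocks $P_2$ and $P_3$ may be dense and may depend on the mesh and the parameters in any way. A \emph{realization} of $\cP$ is a symmetric block diagonal operator $\tP$ with
\[
\cP\le\tP\le\eta\cP .
\]
This models the step in \cite{MW,LMW} where exact inverses are replaced by multigrid or Jacobi operators.

The operator $T=\cP^{-1}\cA$ is self-adjoint in $(\cdot,\cdot)_\cP$. Since $A$ and $D$ are positive definite, it has $\dim V$ positive and $d-\dim V$ negative eigenvalues. We denote their moduli by $\sigma_1\le\dots\le\sigma_d$, so that the condition number is $K(\cP)=\sigma_d/\sigma_1$ and
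\[
\sigma_j=\min_{\dim Y=j}\ \max_{0\ne x\in Y}\ \|\cA x\|_{\cP^{-1}}/\|x\|_\cP .
\]
In particular, replacing $\cP$ by any equivalent operator changes each $\sigma_j$ by a bounded factor.

Let $\Pi_k$ be the set of real polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$. After $k$ steps of MinRes the error is $e_k=\pi(T)e_0$, where $\pi\in\Pi_k$ minimizes the residual norm $\|\cA e_k\|_{\cP^{-1}}=\|\pi(T)Te_0\|_\cP$. For $0<\tau\le1/2$, let $k(\cP,\tau)$ be the least $k$ for which $k$ steps reduce the residual norm by the factor $\tau$, for every realization of $\cP$ and every initial guess.

\section{Optimal condition numbers}
The following estimate concerns all the eigenvalues and not only the extreme ones. This will be essential in Section 4.

\begin{lemma}\label{lem:gap}
If $\cP$ is admissible and $1\le 2j-1\le m$, then
\[
\frac{\sigma_{d+1-j}}{\sigma_j}\ge\beta\Big(\frac{\Lambda_{2j-1}}{2\gamma}\Big)^{1/2}.
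\]
\end{lemma}
\begin{proof}
Normalize so that $A\le P_1\le\gamma A$, and put $a=\sigma_j$, $b=\sigma_{d+1-j}$. By \eqref{eq:nested}, $\ker G$ has dimension at least $m\ge j$. For $\bs v\in\ker G$ we have $\cA(\bs v,0,0)=(A\bs v,0,0)$ and $\|A\bs v\|_{P_1^{-1}}\le\|\bs v\|_{P_1}$. Hence $a\le1$.

At most $j-1$ eigenvalues of $T$ lie in $(-a,0)$, so the quadratic form of $\cA+a\cP$ has at most $\dim V+j-1$ positive squares. At $(\bs v,0,0)+z_q$ its value is
\[
\|\bs v\|_A^2+a\|\bs v\|_{P_1}^2+\Phi(q),\qquad
\Phi(q)=a\|z_q\|_\cP^2-\|\alpha q\|_{M_\lambda}^2-\|q\|_F^2 .
\]
Thus $\Phi$ has at most $j-1$ positive squares. It is nonpositive on a subspace of $W$ of codimension at most $j-1$, and there
\begin{equation}\label{eq:gap1}
a\|\theta\alpha q\|_{P_2}^2\le2\|q\|_F^2 .
\end{equation}

Next, $\|\cA y\|_{\cP^{-1}}\le b\|y\|_\cP$ on a subspace of $X$ of codimension $j-1$. Take $y=(\bs 0,\theta\alpha q,0)$ and bound the first component of $\cA y$ from below by \eqref{eq:infsup}. For $q$ in a subspace of $W$ of codimension at most $j-1$, this gives
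\begin{equation}\label{eq:gap2}
\beta^2\gamma^{-1}\|\theta\alpha q\|_0^2\le b^2\|\theta\alpha q\|_{P_2}^2 .
\end{equation}
Both \eqref{eq:gap1} and \eqref{eq:gap2} hold on a subspace of codimension at most $2j-2$. The min-max principle for \eqref{eq:eig} yields $\beta^2\Lambda_{2j-1}/(2\gamma)\le b^2/a\le b^2/a^2$.
\end{proof}

\begin{theorem}\label{thm:cond}
Every admissible $\cP$ satisfies $K(\cP)\gtrsim\sqrt\Lambda$. Conversely, $K(\cP)\lesssim\sqrt\Lambda$ for
\[
\cP=\diag(A,\ M_\lambda+\Lambda^{-1}M,\ F).
\]
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:gap} with $j=1$ and from $K\ge1$. For the given $\cP$, the identity $p=p_T-\theta\alpha p_F$ yields $\|p\|_{P_2}^2\le4\|p_T\|_0^2+4\|p_F\|_F^2$. Thus $\cP\le5\cN$, and by \eqref{eq:stab}
\[
\|x\|_\cP\lesssim\|x\|_\cN\lesssim\|\cA x\|_{\cN^{-1}}\lesssim\|\cA x\|_{\cP^{-1}} .
\]
So $\sigma_1\gtrsim1$. Furthermore, $\|p_T\|_0\le\sqrt\Lambda\,(\|p\|_{P_2}+\|p_F\|_F)$. With \eqref{eq:D} this gives $|\langle\cA x,x\rangle|\lesssim\sqrt\Lambda\,\|x\|_\cP^2$, that is, $\sigma_d\lesssim\sqrt\Lambda$.
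\end{proof}

\begin{rmk}
Some restriction on $P_1$ is necessary. The Schur complement preconditioner $\diag(A+G^*D^{-1}G,D)$ has a uniformly bounded condition number \cite[Section 3.2]{BB}, and by \eqref{eq:D} its second block may be replaced by $\diag(M_\lambda,F)$. Its first block, however, is a nearly incompressible elasticity operator, which is what the extra unknown was meant to remove.
\end{rmk}

\section{Iteration counts for a fixed preconditioner}

\subsection{A rescaled preconditioner}
We first describe the whole spectrum for a class of preconditioners which contains the one tested in \cite{LMW}, up to Korn's inequality.

\begin{theorem}\label{thm:spec}
Let $\cP=\diag(A,M,P_3)$, where $\|q\|_{P_3}\ge\max(\|q\|_F,\|\theta\alpha q\|_0)$ on $W$. Let $\rho_1\le\dots\le\rho_m\le1$ be the eigenvalues of $P_3^{-1}F$. Then, for every realization of $\cP$,
\[
\sigma_j\sim\rho_j\quad(j\le m),\qquad\sigma_j\sim1\quad(j>m).
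\]
\end{theorem}
\begin{proof}
The hypothesis gives $\|x\|_\cP^2\sim\|\bs u\|_A^2+\|p_T\|_0^2+\|p_F\|_{P_3}^2$, so we may work with the latter norm. Use the variables $(\bs u,p_T,p_F)$ and bases orthonormal for $A$, $M$ and $F$, the last consisting of eigenvectors of $P_3^{-1}F$. Let $H$ be the matrix of $\cA$, partitioned so that $H_{11}$ corresponds to $(\bs u,p_T)$.

By \eqref{eq:stab}, with and without $W$, the matrices $H$, $H^{-1}$ and $H_{11}^{-1}$ are uniformly bounded. The same holds for $\Sigma=H_{21}H_{11}^{-1}H_{12}-H_{22}$ and for $\Sigma^{-1}=-(H^{-1})_{22}$. Both $H$ and $H_{11}$ have exactly $\dim V$ positive eigenvalues. Hence $\Sigma$ is positive definite, and $\Sigma\sim I$. With $R=\diag(\rho_j^{1/2})$, the symmetrically preconditioned matrix is
\[
\begin{pmatrix}H_{11}&H_{12}R\\RH_{21}&RH_{22}R\end{pmatrix}
=U^T\begin{pmatrix}H_{11}&0\\0&-R\Sigma R\end{pmatrix}U,\qquad
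U=\begin{pmatrix}I&H_{11}^{-1}H_{12}R\\0&I\end{pmatrix}.
\]
The result follows since $U$ and $U^{-1}$ are uniformly bounded and $R\Sigma R\sim R^2$.
\end{proof}

\begin{eg}
In \cite[Example 3.1]{LMW} one has $\theta=\alpha=1$ and $P_3=I-\kappa\Delta$. Then $\rho_j=(\lambda^{-1}+\kappa\xi_j)/(1+\kappa\xi_j)$, and on fine meshes these numbers are spread over all scales from $1/\Lambda$ to $1$.
\end{eg}

If instead $P_3$ is a multiple of $F$, all the $\rho_j$ coincide. We therefore propose
\begin{equation}\label{eq:Pomega}
\cP_\omega=\diag(A,\ M,\ \omega F),\qquad\omega\ge\Lambda .
\end{equation}
These are the blocks of the total pressure preconditioner, with the last one multiplied by a number. The choice $\omega=\|\lambda\|_{L^\infty}$ is always allowed. The spectrum consists of two clusters, however $\lambda$ and $\kappa$ vary in space, and we can use a product polynomial in the spirit of \cite{AL}.

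\begin{theorem}\label{thm:upper}
For $\omega\ge\Lambda$ and $\tau\le1/2$ we have $k(\cP_\omega,\tau)\lesssim(1+\log\omega)\log(1/\tau)$.
\end{theorem}
\begin{proof}
Fix a realization. By Theorem~\ref{thm:spec}, after multiplication by a constant, the moduli of the eigenvalues lie in $[c/\omega,1/\omega]\cup[c,1]$, where $c\in(0,1)$ and $c\sim1$. Let $l=\lceil2c^{-2}\log\omega\rceil$ and
\[
\pi(t)=(1-\omega^2t^2)(1-t^2)^{l+1}.
\]
On the first interval $|\pi|\le1-c^2$. On the second, $|\pi|\le\omega^2e^{-c^2l}(1-c^2)\le1-c^2$. It remains to raise $\pi$ to the power $\lceil c^{-2}\log(1/\tau)\rceil$.
\end{proof}

Theorem~\ref{thm:upper} refers to the residual norm of MinRes. Since $\cN\lesssim\cP_\omega\lesssim\omega\cN$, a reduction of $\|e\|_\cN$ by $\tau$ is guaranteed when $\tau$ is replaced by a constant multiple of $\tau/\sqrt\omega$.

\subsection{A lower bound for all admissible preconditioners}
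Lemma~\ref{lem:gap} alone does not bound the iteration count, since $T$ might have few distinct eigenvalues. We show that a suitable realization spreads both ends of the spectrum. The difficulty is that the perturbation must be block diagonal, while nothing is known about the eigenvectors.

We use Tverberg's theorem \cite{T}: any $(r-1)(s+1)+1$ points of $\R^s$, not necessarily distinct, can be divided into $r$ groups whose convex hulls have a common point. Its combination with a greedy choice of orthogonal vectors is borrowed from the theory of quantum codes \cite{KLV}. The last step is a potential theory estimate of the kind surveyed in \cite{DTT}.

\begin{lemma}\label{lem:spread}
Let $\cP$ be block diagonal, symmetric and positive definite. Let $k\ge1$ and $N=12(k+1)^4\le d/2$, and put $\ell=1+\log(\sigma_{d+1-N}/\sigma_N)$. There are a realization $\tP$ and a vector $z$ with $\|z\|_{\tP}=1$ such that $\tilde T=\tP^{-1}\cA$ satisfies
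\[
\|\pi(\tilde T)z\|_{\tP}\ge e^{-Ck/\ell}\qquad\forall\pi\in\Pi_k,
\]
where $C$ depends only on $\eta$.
\end{lemma}
\begin{proof}
\emph{Step 1: independent scalings.} Orthogonality refers to $(\cdot,\cdot)_\cP$. The projections $E_1,E_2,E_3$ onto the three fields are orthogonal projections. Put $a=\sigma_N$ and $b=\sigma_{d+1-N}$. Let $X_-$ and $X_+$ be the spectral subspaces of $T$ for the moduli $\le a$ and $\ge b$, respectively. Each has dimension at least $N$.

Let $L=k(2k+1)+1$. We choose successively unit vectors $x_1,\dots,x_L\in X_-$ and $x_{L+1},\dots,x_{2L}\in X_+$ such that the spaces
\[
Y_l=\operatorname{span}\{E_iT^rx_l:\ 1\le i\le3,\ 0\le r\le k\}
\]
are mutually orthogonal. Since each $Y_l$ is invariant under the $E_i$, it suffices that the new vector $x$ satisfies $T^rx\perp Y_l$ for $0\le r\le k$ and all earlier $l$. These are at most $3(k+1)^2(2L-1)<N$ linear conditions, so the choice is possible.

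Given $t_l\in[1/\eta,1]$, let $S$ act as $t_l$ on $Y_l$ and as the identity on the orthogonal complement of all the $Y_l$. Then $S$ is self-adjoint and commutes with the $E_i$, so $\tP=\cP S^{-1}$ is a realization of $\cP$. We have $\tilde T=ST$, and by induction $\tilde T^rx_l=t_l^rT^rx_l\in Y_l$ for $r\le k$. Given weights $w_l\ge0$ with sum one, put $z=\sum_l(w_lt_l)^{1/2}x_l$. Then $\|z\|_{\tP}=1$ and
\begin{equation}\label{eq:mix}
\|\pi(\tilde T)z\|_{\tP}^2=\sum_lw_l\int\pi(t_ls)^2\,d\nu_l(s),\qquad\pi\in\Pi_k,
\end{equation}
where the probability measure $\nu_l$ is the spectral measure of $T$ at $x_l$.

\emph{Step 2: choice of $t_l$ and $w_l$.} Apply Tverberg's theorem to the moment vectors $(\int s^r\,d\nu_l)_{r=1}^{2k}$, $1\le l\le L$. We obtain $k+1$ groups and, in each group, a convex combination $\sum c_l\nu_l$, such that these $k+1$ measures have the same moments up to order $2k$. Call one of them $\nu_-$.

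Let $\mu$ be the uniform probability measure on $[1/\eta,1]$. Assign one node of its $(k+1)$-point Gauss rule to each group. For $l$ in that group, let $t_l$ be the node and let $w_l'$ be $c_l$ times the Gauss weight. Since $\pi(ts)^2$ has degree at most $2k$ in each variable,
\[
\sum_{l\le L}w_l'\int\pi(t_ls)^2\,d\nu_l(s)=\iint\pi(ts)^2\,d\mu(t)\,d\nu_-(s).
\]
The same construction for $l>L$ gives a measure $\nu_+$. Here $\nu_-$ is supported in $|s|\le a$ and $\nu_+$ in $|s|\ge b$. For a number $\chi>0$ chosen below, put $w_l=w_l'/(1+\chi)$ for $l\le L$ and $w_l=\chi w_l'/(1+\chi)$ for $l>L$. Then \eqref{eq:mix} becomes
\begin{equation}\label{eq:mix2}
\|\pi(\tilde T)z\|_{\tP}^2=\iint\pi(ts)^2\,d\mu(t)\,d\nu(s),\qquad\nu=\frac{\nu_-+\chi\nu_+}{1+\chi}.
\end{equation}

\emph{Step 3: the estimate.} For $\zeta\in\mathbb C$ let $\psi(\zeta)=\int\log|1-t\zeta|\,d\mu(t)$. There is $c=c(\eta)>0$ with
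\begin{equation}\label{eq:psi}
\psi(\zeta)\ge\log^+|\zeta|-c\min(1,|\zeta|).
\end{equation}
For $|\zeta|\le1/2$ this follows from $\log|1-t\zeta|\ge-2|\zeta|$. For $|\zeta|>1/2$ it follows because $\psi(\zeta)-\log|\zeta|=\int\log|t-\zeta^{-1}|\,d\mu(t)$ is bounded below. We also have
\begin{equation}\label{eq:concave}
\min(1,ay)\le\ell^{-1}\big(1+\log^+(by)\big),\qquad y\ge0 .
\end{equation}
This is clear for $y\ge1/a$, and holds for $y\le1/b$ since $\ell\le b/a$. Between these points it follows from concavity of the right-hand side.

Take $\chi=c/\ell$. By \eqref{eq:psi} and \eqref{eq:concave}, for every $\zeta$,
\begin{align*}
(1+\chi)\int\psi(s\zeta)\,d\nu(s)
&\ge-c\min(1,a|\zeta|)+\chi\big(\log^+(b|\zeta|)-c\big)\\
&\ge-\chi(1+c).
\end{align*}
Write $\pi(s)=\prod_{i=1}^k(1-\zeta_is)$. Jensen's inequality applied to \eqref{eq:mix2} gives
\[
\log\|\pi(\tilde T)z\|_{\tP}\ge\sum_{i=1}^k\int\psi(s\zeta_i)\,d\nu(s)\ge-c(1+c)k/\ell .\qedhere
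\]
\end{proof}

The resulting bound does not depend on how the error is measured.

\begin{theorem}\label{thm:lower}
Let $\cP$ be admissible, $k\ge1$ and $J=24(k+1)^4\le m$. There is a realization of $\cP$ with the following property. For every norm $\|\cdot\|$ on $X$ there is an initial error $e_0\ne0$ for which MinRes gives
\[
\|e_k\|\ge\exp\Big(-\frac{Ck}{1+\log^+\Lambda_J}\Big)\|e_0\|,\qquad C=C(\beta,\gamma,\eta).
\]
\end{theorem}
\begin{proof}
Take $\tP$ from Lemma~\ref{lem:spread}. Lemma~\ref{lem:gap} with $j=J/2$, together with $\ell\ge1$, gives $\ell\gtrsim1+\log^+\Lambda_J$. Let
\[
\phi=\max_{\|z\|_{\tP}=1}\ \min_{\pi\in\Pi_k}\|\pi(\tilde T)z\|_{\tP}\ge e^{-Ck/\ell}.
\]
By upper semicontinuity the maximum is attained at some $z$. To pass to other norms we use the cross equality for worst-case residuals, cf.\ \cite{FLT}. Let $z'=\pi(\tilde T)z$ and $z''=\hat\pi(\tilde T)z'$, with $\pi,\hat\pi\in\Pi_k$ minimizing in each case. The vector $z'$ has least norm in an affine space containing $\hat\pi(\tilde T)z$. Hence
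\[
(z'',z)_{\tP}=(z',\hat\pi(\tilde T)z)_{\tP}=\|z'\|_{\tP}^2=\phi^2 .
\]
Since $\|z''\|_{\tP}\le\phi^2$, it follows that $z''=\phi^2z$. Thus $k$ steps of MinRes take the error $e=\tilde T^{-1}z$ to $e'=\tilde T^{-1}z'$, and take $e'$ to $\phi^2e$. In any norm, one of the two reduction factors is at least $\phi$.
\end{proof}

\begin{cor}\label{cor:sharp}
Let $\lambda$ and $\kappa$ be scalar constants, and let $W$ be a Lagrange space of fixed degree on a quasi-uniform simplicial mesh. Let $\tau\le1/2$ and $k_*=(1+\log\Lambda)\log(1/\tau)$. Assume that $m\ge24(k_*+1)^4$, and that either \eqref{eq:low} holds or $\log(1/\tau)\le\Lambda^{1/10}$. Then
\[
\min_{\cP\text{ admissible}}k(\cP,\tau)\sim k_* .
\]
The lower bound also holds for the reduction of any other norm of the error. The constants may depend in addition on $\Omega$, $\Gamma_p$, the degree and the quasi-uniformity constant.
\end{cor}
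\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $\omega=\Lambda$. Suppose that $k\le k_*$ steps suffice for some admissible $\cP$, and let $J=24(k+1)^4\le m$. By Theorem~\ref{thm:lower}, we obtain $k\gtrsim k_*$ once we show that $1+\log^+\Lambda_J\gtrsim1+\log\Lambda$. Under \eqref{eq:low} this follows from Example~\ref{eg:const}.

In the other case $J\lesssim\Lambda^{2/5}(1+\log\Lambda)^4\lesssim\Lambda^{1/2}$. Poincar\'e's inequality gives $\xi_1\gtrsim1$, and we claim that $\xi_J\lesssim J^{2/n}\le J$. Indeed, $\Omega$ contains $J$ disjoint balls of radius $r\sim J^{-1/n}$. If the mesh size is at most $r/8$, interpolated cut-off functions give $J$ elements of $W$ with disjoint supports and Rayleigh quotients $\lesssim r^{-2}$. Otherwise the inverse inequality gives the claim. By Example~\ref{eg:const}, $\max(1,\Lambda_J)\gtrsim\Lambda/J\gtrsim\Lambda^{1/2}$.
\end{proof}

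\section{Iterations with varying preconditioners}

\subsection{Alternating between two scalings}
In this subsection $\lambda$ is constant, while $\kappa$ may vary. We use the same three blocks with two different scalings,
\[
\cP_+=\diag(A,\ M,\ \lambda F),\qquad\cP_-=\diag(\lambda A,\ \lambda^{-1}M,\ F).
\]
The first is slow on the states \eqref{eq:zq}, and the second is slow on discretely divergence free displacements. Each is fast where the other is slow. A \emph{cycle of length $l$} consists of $l$ MinRes steps with a realization of $\cP_+$, a restart, and $l$ steps with a realization of $\cP_-$. Changing the inner product at restarts is also the idea of weighted GMRES \cite{E}.

\begin{theorem}\label{thm:alt}
There are constants $C_0$ and $\lambda_0\ge2$ such that, for constant $\lambda\ge\lambda_0$, a cycle of length $l=2\lceil C_0\log\lambda\rceil$ reduces $\|e\|_{\cP_+}$ at least by the factor $\lambda^{-1/2}$. Consequently, repeated cycles reduce $\|e\|_\cN$ by a factor $\tau\le1/2$ in $O(\log\lambda+\log(1/\tau))$ MinRes steps in total.
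\end{theorem}
\begin{proof}
Let $\div_h\bs v$ be the $L^2$ projection of $\div\bs v$ onto $Q$. The function
\[
q+\theta\alpha q_F=(q-(1-\theta)\alpha q_F)+\alpha q_F
\]
lies in $Q$ and has $L^2$ norm at most $\sqrt{2\lambda}\,\|(q,q_F)\|_D$. Using this for the upper bound and $q_F=0$ for the lower bound, we find
\[
\lambda\|\div_h\bs v\|_0^2\le\|G\bs v\|_{D^{-1}}^2\le2\lambda\|\div_h\bs v\|_0^2 .
\]
By \eqref{eq:infsup}, the nonzero singular values $s$ of $G$ with respect to $A$ and $D$ therefore satisfy $\beta^2\lambda\le s^2\le2n\lambda$. In bases of singular vectors, $\cA$ is a direct sum of blocks
\begin{equation}\label{eq:blocks}
(1)\ \text{ on }\ker G,\qquad(-1)\ \text{ on }\ker G^*,\qquad\begin{pmatrix}1&s\\s&-1\end{pmatrix}.
\end{equation}

We derive two facts. Both are invariant under equivalence of norms, so by \eqref{eq:D} we may replace $\cP_+$ by $\diag(A,\lambda D)$ and $\cP_-$ by $\diag(\lambda A,D)$ in proving them. First, every modulus $\sigma_j$ is $\sim1$ or $\sim1/\lambda$, for either preconditioner. Indeed, the symmetrically scaled scalar blocks are $\pm1$ and $\pm1/\lambda$, while the scaled $2\times2$ blocks have bounded entries and determinant $-(1+s^2)/\lambda$. Second,
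\begin{equation}\label{eq:cross}
\|x\|_{\cP_\mp}\lesssim\sqrt\lambda\,\|\cA x\|_{\cP_\pm^{-1}} .
\end{equation}
Indeed, the blocks of $\cP_-^{1/2}\cA^{-1}\cP_+^{1/2}$ are
\[
\sqrt\lambda,\qquad-\sqrt\lambda,\qquad\frac1{1+s^2}\begin{pmatrix}\sqrt\lambda&\lambda s\\s&-\sqrt\lambda\end{pmatrix},
\]
which all have norm $\lesssim\sqrt\lambda$. Transposition gives the other choice of signs.

Suppose that $l$ steps with a realization of $\cP_\pm$ take the error $e$ to $e'$. Compare with the polynomial $\pi(t)=(1-t^2/\sigma_d^2)^{l/2}$. By the first fact, $|t\pi(t)|\lesssim\lambda^{-1}+\exp(-cl)$ on the spectrum, with $c\sim1$. For $C_0$ large enough this gives $\|\cA e'\|_{\cP_\pm^{-1}}\lesssim\lambda^{-1}\|e\|_{\cP_\pm}$, and by \eqref{eq:cross}
\[
\|e'\|_{\cP_\mp}\lesssim\lambda^{-1/2}\|e\|_{\cP_\pm}.
\]
A full cycle therefore multiplies $\|e\|_{\cP_+}$ by at most $C_1/\lambda$, and we take $\lambda_0=\max(2,C_1^2)$. Finally, $\cN\lesssim\cP_+\lesssim\lambda\cN$. Hence $i$ cycles multiply $\|e\|_\cN$ by at most $C\lambda^{(1-i)/2}$, and $O(1+\log(1/\tau)/\log\lambda)$ cycles suffice.
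\end{proof}

For $\lambda\le\lambda_0$ we have $\cP_+\sim\cN$, and MinRes with $\cP_+$ alone gives the same bound. In either case the asymptotic convergence factor per step is bounded away from one, uniformly in the parameters and the mesh.

\begin{rmk}
For $\theta=1$ and constant $\lambda$ we have $\cP_+=\diag(A,\lambda D)$. With exact solves, \eqref{eq:blocks} shows that the small cluster is the single point $-1/\lambda$. The polynomials $(1+\lambda t)(1-t^2/\sigma_d^2)^l$ then give $O(\log\lambda+\log(1/\tau))$ steps without alternation. So the passage to a realization cannot be omitted in Theorem~\ref{thm:lower}, although any $\eta>1$ is enough.
\end{rmk}

\subsection{A lower bound for field-split methods}\label{sec:split}
It remains to show that the term $\log\lambda$ cannot be removed. Variable coefficients are again allowed. Consider solvers $\tilde M^{-1}$ and $\tilde F^{-1}$, where $\tilde M$ and $\tilde F$ are symmetric and
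\begin{equation}\label{eq:solvers}
M\le\tilde M\le\eta M,\qquad F\le\tilde F\le\eta F .
\end{equation}
A \emph{field-split method} is a deterministic algorithm which accesses these solvers only by applying them to vectors. It returns $\hat x=(\hat{\bs u},\hat p,\hat p_F)$, where $\hat p$ is a linear combination of the outputs of $\tilde M^{-1}$ and $\hat p_F$ is a linear combination of the outputs of $\tilde F^{-1}$. The inputs, the coefficients and $\hat{\bs u}$ may be computed in any way.

With a zero initial guess, this covers the method of Theorem~\ref{thm:alt}. It also covers flexible and nested Krylov methods, block triangular preconditioners, and Uzawa or splitting iterations whose pressure updates are made with these solvers. The proof below uses a resisting oracle in the sense of \cite{NY}.

\begin{theorem}\label{thm:split}
Let $\theta>0$, $1\le k\le m/3$, $\tau\le1/2$ and $\delta=(1-1/\eta)/4$. Suppose that a field-split method with at most $k$ calls achieves $\|x-\hat x\|_\cN\le\tau\|x\|_\cN$ for all right-hand sides $\cA x\in X^*$ and all solvers satisfying \eqref{eq:solvers}. Then
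\[
\tau\ge\tfrac14\,\Lambda_1^{1/2}\,\delta_1^{\,k},\qquad\delta_1=\delta\,(\Lambda_{3k}/\Lambda_1)^{1/2}.
\]
\end{theorem}
\begin{proof}
Take $x=z_q$ with $\|q\|_F=1$, so that $\|x\|_\cN=1$. We construct the solvers as the method runs. Write the input of call $j$ as $Pa_j$, where $P\in\{M,F\}$ is the operator of the solver called. We may assume that the $a_j$ belonging to each solver are $P$-orthonormal. Indeed, Gram--Schmidt orthogonalization changes neither the information obtained nor the span of the outputs, and dependent calls can be dropped.

Let $I_j$ be the set of earlier calls to the same solver. We answer call $j$ with
\[
y_j=y_j'+\delta w_j,\qquad y_j'=(1-2\delta)a_j+\delta\sum_{l\in I_j}(w_l,a_j)_P\,a_l .
\]
Here $w_j$ is taken in the span of the first $3k$ eigenfunctions of \eqref{eq:eig}, with $\|w_j\|_P=1$. We require it to be $P$-orthogonal to $a_j$ and to $a_l,w_l$ for $l\in I_j$, and $L^2$-orthogonal to $y_j'$ and $y_1,\dots,y_{j-1}$. These are at most $3j-1<3k$ linear conditions.

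The answers come from fixed solvers. For each of the two, sum over all calls to it and define
\[
Sw=(1-2\delta)w+\delta\sum_l\big((a_l,w)_P\,w_l+(w_l,w)_P\,a_l\big).
\]
Then $Sa_j=y_j$. Since the $a_l$ and the $w_l$ form two orthonormal families, $S$ is $P$-self-adjoint with spectrum in $[1-4\delta,1]=[1/\eta,1]$. So $PS^{-1}$ satisfies \eqref{eq:solvers}.

Put $v_j=y_j$ for calls to $\tilde M^{-1}$ and $v_j=\theta\alpha\Lambda_1^{-1/2}y_j$ for calls to $\tilde F^{-1}$. Then $\|v_j\|_0\le1$. The $L^2$ distance from $v_j$ to the span of $v_1,\dots,v_{j-1}$ is at least $|(v_j,w_j)|/\|w_j\|_0\ge\delta_1$. The Gram matrix of the $v_j$ thus has determinant at least $\delta_1^{2k}$ and trace at most its order. By the arithmetic--geometric mean inequality, the product of all its eigenvalues except the smallest is less than $4$. Hence, for every coefficient vector $c$,
\begin{equation}\label{eq:gram}
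\Big\|\sum_jc_jv_j\Big\|_0\ge\tfrac12\,\delta_1^k\,|c| .
\end{equation}

Write $\hat p=\sum c_jy_j$ and $\hat p_F=\Lambda_1^{-1/2}\sum c_jy_j$, each sum running over the calls to the corresponding solver. The total pressure of $x$ is zero, so the error bound gives
\[
\Big\|\sum_jc_jv_j\Big\|_0=\|\hat p+\theta\alpha\hat p_F\|_0\le\tau .
\]
It also gives $\|\hat p_F\|_F\ge1/2$. On the other hand, $\|\hat p_F\|_F\le\Lambda_1^{-1/2}|c|$, because $S$ is a contraction. So $|c|\ge\Lambda_1^{1/2}/2$, and \eqref{eq:gram} completes the proof.
\end{proof}

\begin{cor}
Let $\theta=1$, and let $\lambda$ and $\kappa$ be scalar constants satisfying \eqref{eq:low}. Let $\tau\le1/2$ and $m\ge3\log(\lambda/\tau)$. The least number of calls with which a field-split method guarantees relative error $\tau$ in $\|\cdot\|_\cN$ is $\sim\log\lambda+\log(1/\tau)$.
\end{cor}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:alt} and the comment after it. If $k\le\log(\lambda/\tau)$ calls suffice, then $1\le k\le m/3$. Theorem~\ref{thm:split} and Example~\ref{eg:const} give $\sqrt\lambda/\tau\le4\sqrt2\,(\sqrt2/\delta)^k$, and hence $\log(\lambda/\tau)\lesssim k$.
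\end{proof}

\section{Conclusion}
Among the auxiliary pressures considered here, the total pressure is the only parameter-independent choice which admits a robust block diagonal preconditioner with a Laplacian as displacement block. For the other choices the optimal condition number is of order $\sqrt\Lambda$, but the loss in iteration count is only logarithmic. Under the hypotheses of Corollary~\ref{cor:sharp}, this logarithm multiplies $\log(1/\tau)$ for every fixed admissible preconditioner. For constant $\lambda$, alternating between two scalings turns it into an additive term, which no field-split method avoids for the solid pressure at low permeability.

The lower bounds are worst-case statements over inexact solvers, and a particular multigrid method may do better. The fourth power in the dimension condition of Theorem~\ref{thm:lower} comes from the proof, and we do not claim that it is necessary. We have not studied rounding errors or carried out numerical experiments. We also do not know whether the additive bound holds when $\lambda$ varies over many scales in space.

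\begin{thebibliography}{99}
\bibitem{AL} O.~Axelsson and G.~Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, \emph{Numer. Math.} 48 (1986), 499--523.
\bibitem{BSZ} A.~Beigl, J.~Sogn and W.~Zulehner, Robust preconditioners for multiple saddle point problems and applications to optimal control problems, \emph{SIAM J. Matrix Anal. Appl.} 41 (2020); arXiv:1912.09995.
\bibitem{BB} L.~Bergamaschi and M.~Bergamaschi, Block diagonal preconditioners for arrow-shaped multiple saddle-point linear systems, arXiv:2610.17940, 2026.
\bibitem{BKMR} W.~M. Boon, M.~Kuchta, K.-A. Mardal and R.~Ruiz-Baier, Robust preconditioners for perturbed saddle-point problems and conservative discretizations of Biot's equations utilizing total pressure, \emph{SIAM J. Sci. Comput.} 43 (2021); arXiv:2011.05236.
\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
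\bibitem{DTT} T.~A. Driscoll, K.-C. Toh and L.~N. Trefethen, From potential theory to matrix iterations in six steps, \emph{SIAM Rev.} 40 (1998), 547--578.
\bibitem{E} A.~Essai, Weighted FOM and GMRES for solving nonsymmetric linear systems, \emph{Numer. Algorithms} 18 (1998), 277--292.
\bibitem{FLT} V.~Faber, J.~Liesen and P.~Tich\'y, Properties of worst-case GMRES, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013), 1500--1519.
\bibitem{HW} W.~Huang and Z.~Wang, Efficient parameter-robust preconditioners for linear poroelasticity and elasticity in the primal formulation, arXiv:2506.21361, 2025.
\bibitem{KLV} E.~Knill, R.~Laflamme and L.~Viola, Theory of quantum error correction for general noise, \emph{Phys. Rev. Lett.} 84 (2000), 2525--2528.
\bibitem{LMW} J.~J. Lee, K.-A. Mardal and R.~Winther, Parameter-robust discretization and preconditioning of Biot's consolidation model, \emph{SIAM J. Sci. Comput.} 39 (2017), A1--A24. Numbering refers to arXiv:1507.03199.
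\bibitem{MW} K.-A. Mardal and R.~Winther, Preconditioning discretizations of systems of partial differential equations, \emph{Numer. Linear Algebra Appl.} 18 (2011), 1--40.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{OR} R.~Oyarz\'ua and R.~Ruiz-Baier, Locking-free finite element methods for poroelasticity, \emph{SIAM J. Numer. Anal.} 54 (2016), 2951--2973.
\bibitem{PLTMR} E.~Piersanti, J.~J. Lee, T.~Thompson, K.-A. Mardal and M.~E. Rognes, Parameter robust preconditioning by congruence for multiple-network poroelasticity, \emph{SIAM J. Sci. Comput.} 43 (2021), B984--B1007.
\bibitem{RWWK} S.~Rhebergen, G.~N. Wells, A.~J. Wathen and R.~F. Katz, Three-field block preconditioners for models of coupled magma/mantle dynamics, \emph{SIAM J. Sci. Comput.} 37 (2015); arXiv:1411.5235.
\bibitem{T} H.~Tverberg, A generalization of Radon's theorem, \emph{J. London Math. Soc.} 41 (1966), 123--128.
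\bibitem{Z} W.~Zulehner, Nonstandard norms and robust estimates for saddle point problems, \emph{SIAM J. Matrix Anal. Appl.} 32 (2011), 536--560.
\end{thebibliography}

\end{document}
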